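\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\theoremstyle{definition}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}
\title{\bf The optimal dimension-free $S$-type singular value inclusion set for rectangular tensors of order at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
A singular value inclusion set is constructed for every real $(p,q)$th order $n\times n$ rectangular tensor and every partition of its indices. For two classes, it lies in a closed-form set, which in turn lies in the $S$-type set of Sang (arXiv:1706.05641). The closed-form set is covered by discs around $0$ and around root-of-unity multiples of the diagonal entries, with radii independent of the diagonal. For the partition into singletons, the new set lies in every origin-centred inclusion disc that depends only on the moduli of the entries. This inclusion is proper for weakly irreducible tensors with a nonzero diagonal entry. For $p+q\ge3$ we prove optimality: after an arbitrarily small increase of the off-diagonal sums, each nonzero point of the set is a singular value of a real tensor of larger dimension with the same diagonal values and partial sums. Bounds for the largest singular value and a numerical example follow.

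\medskip
\noindent{\bf Keywords}: rectangular tensor; singular value; inclusion set; Ger\v{s}gorin theorem; optimality\\
{\bf AMS Subject Classification}: 15A18; 15A42; 15A69.

\section{Introduction}

Fix integers $p,q\ge1$ and $n\ge2$, and put
\[
N=\{1,\dots,n\},\qquad l=p+q,\qquad d=l-1,\qquad h=l/\gcd(p,q).
\]
We write $\mathbb{R}^{[p,q;n,n]}$ for the real rectangular tensors $\A=(a_{i_1\cdots i_pj_1\cdots j_q})$ with indices in $N$. Following \cite{CQZ}, a number $\lambda\in\mathbb{C}$ is a \emph{singular value} of $\A$ if some $x,y\in\mathbb{C}^n\setminus\{0\}$ satisfy, for all $i,j\in N$,
\begin{equation}\label{sv}
\begin{aligned}
(\A x^{p-1}y^q)_i&:=\sum a_{ii_2\cdots i_pj_1\cdots j_q}x_{i_2}\cdots x_{i_p}y_{j_1}\cdots y_{j_q}=\lambda x_i^{d},\\
(\A x^py^{q-1})_j&:=\sum a_{i_1\cdots i_pjj_2\cdots j_q}x_{i_1}\cdots x_{i_p}y_{j_2}\cdots y_{j_q}=\lambda y_j^{d}.
\end{aligned}
\end{equation}
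The singular values form the set $\sigma(\A)$, and their largest modulus $\lambda_0$ is called the largest singular value. A tensor whose two dimensions differ can be padded with zeros without changing its nonzero singular values. The notion is motivated by strong ellipticity in elasticity and by quantum entanglement; see \cite{CQZ}.

A position is \emph{off-diagonal} if its $l$ indices are not all equal. Let $a_i=a_{i\cdots i}$. Let $r_i$ and $c_i$ be the sums of the moduli of the off-diagonal entries with $i_1=i$ and with $j_1=i$, respectively, and put
\[
m_i=\max\{r_i,c_i\},\qquad R_i=|a_i|+r_i,\qquad C_i=|a_i|+c_i.
\]
For $U\subset N$ and $j\notin U$, let $r_j^U$ and $c_j^U$ be the parts of $r_j$ and $c_j$ in which the other $d$ indices all belong to $U$. Throughout, $S$ is a nonempty proper subset of $N$ and $\bar S=N\setminus S$. Using the splitting of Li, Jiao and Li \cite{LJL}, Sang sharpened the set of \cite{Sang1} as follows.

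\begin{thm}\emph{\cite[Theorem 3]{Sang2}}\label{sang}
Let $\A\in\mathbb{R}^{[p,q;n,n]}$. Then
\[
\sigma(\A)\subseteq\Psi^S(\A)=\bigcup_{U\in\{S,\bar S\}}\ \bigcup_{i\in U,\,j\notin U}\big(\hat\Psi^U_{i,j}\cup\tilde\Psi^U_{i,j}\big),
\]
where
\begin{align*}
\hat\Psi^U_{i,j}&=\{z\in\mathbb{C}:(|z|-R_j+r_j^U)|z|\le r_j^U\max\{R_i,C_i\}\},\\
\tilde\Psi^U_{i,j}&=\{z\in\mathbb{C}:(|z|-C_j+c_j^U)|z|\le c_j^U\max\{R_i,C_i\}\}.
\end{align*}
\end{thm}

The set $\Psi^S(\A)$ is a disc centred at the origin, and it depends only on the tensor $|\A|$ of moduli. To our knowledge, the same is true of the further sets in \cite{ZL,Zhao,Yao}. Results of this kind have a common limit.

To describe it, regard the left sides of (\ref{sv}) as the map of a square tensor of order $l$ and dimension $2n$, the \emph{lifting} of $\A$ (compare \cite{Yao}). If $\lambda\ne0$ in (\ref{sv}), then $x=0$ is equivalent to $y=0$. Hence the nonzero eigenvalues of the lifting are exactly the nonzero singular values. Let
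\[
F(u,v)=(|\A|u^{p-1}v^q,\ |\A|u^pv^{q-1}),
\]
and let $\rho$ be the spectral radius of the lifting of $|\A|$. Draw an arc from each of the $2n$ variables to every variable that occurs in its component of $F$. We call $\A$ \emph{weakly irreducible} if this digraph is strongly connected. The Perron--Frobenius theory of square tensors gives the following.

\begin{thm}\emph{\cite{YY,FGH}}\label{pf}
The number $\rho$ is an eigenvalue of the lifting of $|\A|$, with a nonnegative eigenvector, and
\[
\rho=\max_{w\ge0,\,w\ne0}\ \min_{w_\nu>0}F_\nu(w)/w_\nu^d.
\]
If $\A$ is weakly irreducible, the eigenvector can be taken positive.
\end{thm}

An inclusion set that depends only on moduli must also serve for $|\A|$. So every origin-centred disc of this kind contains
\[
D(\A)=\{z\in\mathbb{C}:|z|\le\rho\}.
\]
Since the lifting has zero diagonal, $D(\A)$ is also its minimal Ger\v{s}gorin set in the sense of Li and Li \cite{LL}.

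In this paper we define a set $\Omega^{\PP}(\A)$ for each partition $\PP$ of $N$, and a closed-form set $\Gamma^S(\A)$. Write $\Omega^S$ for the partition $(S,\bar S)$ and $\Omega^{\NN}$ for the partition into singletons. We prove
\[
\sigma(\A)\subseteq\Omega^{\NN}(\A)\subseteq\Omega^S(\A)\subseteq\Gamma^S(\A)\subseteq\Psi^S(\A),\qquad \Omega^{\NN}(\A)\subseteq D(\A).
\]
If $\A$ is weakly irreducible and some $a_i\ne0$, then $\Omega^{\NN}(\A)$ contains at most $h$ boundary points of $D(\A)$. Moreover, $\Gamma^S(\A)$ is covered by discs of radius $(2+\pi/2)m_i$ around $0$ and around the points $\zeta a_i$ with $\zeta^h=1$. This is a tensor counterpart of Qi's intervals for singular values of matrices \cite{Qi84}.

For $l\ge3$, Theorem \ref{opt} and Corollary \ref{best} show that no nonzero point can be removed from $\Omega^{\PP}(\A)$ by a rule that uses the same data, holds in all dimensions and satisfies a mild closedness condition. The model for such a statement is Varga's theory of minimal Ger\v{s}gorin sets \cite{Varga}, extended to square tensors in \cite{LL}. Those proofs adjust each equation separately. Here every entry occurs in two of the equations (\ref{sv}) and must be real, so a different construction is needed.

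\section{Main results}

We first fix the data. Let $\PP=(S_1,\dots,S_k)$ be a partition of $N$ into $k\ge1$ nonempty classes. The \emph{type} of a position is the list $\gamma=(\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)$ of the classes of its indices. Let $r_i^\gamma$ and $c_i^\gamma$ be the parts of $r_i$ and $c_i$ that come from positions of type $\gamma$. The \emph{profile} of $i\in S_\alpha$ is
\[
\big(\alpha,\ a_i,\ (r_i^\gamma)_\gamma,\ (c_i^\gamma)_\gamma\big).
\]
For $\PP=(S,\bar S)$, the set of profiles determines $\Psi^S(\A)$.

For $w=(u,v)\in\mathbb{R}_+^k\times\mathbb{R}_+^k$, put $P_\gamma(w)=u_{\alpha_2}\cdots u_{\alpha_p}v_{\beta_2}\cdots v_{\beta_q}$ and
\[
r_i(w)=\sum_\gamma r_i^\gamma P_\gamma(w)v_{\beta_1},\qquad c_i(w)=\sum_\gamma c_i^\gamma P_\gamma(w)u_{\alpha_1}.
\]
We treat the two equations of (\ref{sv}) that contain $a_i$ as a single system. For a given $z\in\mathbb{C}$, let
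\[
f_i(s,t)=zs^d-a_is^{p-1}t^q,\qquad g_i(s,t)=zt^d-a_is^pt^{q-1}.
\]
For $i\in S_\alpha$, let $K_i(w)$ be the set of $(s,t)\in\mathbb{C}^2$ with
\[
|s|\le u_\alpha,\qquad |t|\le v_\alpha,\qquad |f_i(s,t)|\le r_i(w),\qquad |g_i(s,t)|\le c_i(w).
\]
This set is compact, contains $(0,0)$, and is invariant under scalars of modulus one. Define $T_z(w)=(u',v')$, where $u'_\alpha$ and $v'_\alpha$ are the maxima of $|s|$ and of $|t|$ on $\bigcup_{i\in S_\alpha}K_i(w)$. The map $T_z$ is order preserving and positively homogeneous of degree one, and $T_z(w)\le w$.

\begin{thm}\label{main}
Let $\A\in\mathbb{R}^{[p,q;n,n]}$ and let $\PP$ be a partition of $N$. Then
\[
\sigma(\A)\subseteq\Omega^{\PP}(\A):=\{z\in\mathbb{C}:T_z(w)=w\text{ for some }w\ne0\}.
\]
If $\PP'$ refines $\PP$, then $\Omega^{\PP'}(\A)\subseteq\Omega^{\PP}(\A)$. Furthermore, $z\notin\Omega^{\PP}(\A)$ if and only if some iterate $T_z^j(1,\dots,1)$ has all its coordinates less than $1$.
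\end{thm}

\begin{proof}
Suppose that (\ref{sv}) holds with $\lambda=z$ and $(x,y)\ne0$. Put $u_\alpha=\max_{i\in S_\alpha}|x_i|$ and $v_\alpha=\max_{i\in S_\alpha}|y_i|$. The numbers $f_i(x_i,y_i)$ and $g_i(x_i,y_i)$ equal the off-diagonal parts of the sums in (\ref{sv}). Hence $(x_i,y_i)\in K_i(w)$ for all $i$, and $T_z(w)=w$.

Given a nonzero fixed point for $\PP'$, take the maxima of its $u$- and $v$-coordinates over the classes contained in each class of $\PP$. This can only enlarge each $K_i$, so it gives a nonzero fixed point for $\PP$.

The iterates $w^{(j)}=T_z^j(1,\dots,1)$ decrease to a limit $w^*$. For each coordinate, pass to a subsequence along which the maximizing index $i$ is constant and the maximizing points of $K_i(w^{(j)})$ converge. Their limit lies in $K_i(w^*)$ and attains that coordinate of $w^*$. So $T_z(w^*)=w^*$, and $z\notin\Omega^{\PP}(\A)$ forces $w^*=0$. Conversely, a fixed point with largest coordinate $1$ lies below every $w^{(j)}$.
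\end{proof}

To obtain a closed form, we eliminate $s$ and $t$. For $z\ne0$ put
\[
\varphi_i(z)=\frac{|z^h-a_i^h|}{\sum_{\nu=0}^{h-1}|z|^{h-1-\nu}|a_i|^\nu},\qquad
\delta_i(z)=\frac{|z|\,\varphi_i(z)}{|a_i|+\varphi_i(z)},
\]
and put $\delta_i(0)=0$. Let $Z_i=\{0\}\cup\{\zeta a_i:\zeta^h=1\}$. The function $\delta_i$ plays the part of $|z-a_{ii}|$ in Ger\v{s}gorin's theorem.

\begin{lem}\label{local}
For all $z,s,t\in\mathbb{C}$ and $i\in N$:
\begin{itemize}
\item[(a)] $|z|\le\delta_i(z)+|a_i|$;
\item[(b)] $\delta_i(z)\max\{|s|,|t|\}^d\le\max\{|f_i(s,t)|,|g_i(s,t)|\}$;
\item[(c)] $\operatorname{dist}(z,Z_i)\le(2+\pi/2)\,\delta_i(z)$.
\end{itemize}
\end{lem}

\begin{proof}
We drop the subscript. If $za=0$, then $\delta=|z|$ and all three claims are clear. Let $za\ne0$. Since $|z^h-a^h|\ge\big||z|^h-|a|^h\big|$, we have
\begin{equation}\label{phi}
\varphi\ge\big||z|-|a|\big|.
\end{equation}

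(a) By (\ref{phi}), $|z|-\delta=|a||z|/(|a|+\varphi)\le|a|$.

(b) By homogeneity and the symmetry $(s,p,f)\leftrightarrow(t,q,g)$, we may assume that $s=1$ and $|t|\le1$. Let $E=\max\{|f|,|g|\}$, $X=at^q$ and $Y=zt^p$. Then
\[
|X|\le|a|,\quad |Y|\le|z|,\quad |z-X|=|f|\le E,\quad |X||Y-a|=|a||t||g|\le|a|E.
\]
Let $p'=p/\gcd(p,q)$ and $q'=q/\gcd(p,q)$, so that $p'+q'=h$. From $z^{q'}X^{p'}=a^{p'}Y^{q'}$ we get
\[
z^h-a^h=z^{q'}(z^{p'}-X^{p'})+a^{p'}(Y^{q'}-a^{q'}).
\]
Factoring the two differences gives
\[
|z^h-a^h|\le|z-X|\sum_{\nu=0}^{p'-1}|z|^{h-1-\nu}|a|^\nu+|Y-a|\sum_{\nu=p'}^{h-1}|z|^{h-1-\nu}|a|^\nu .
\]
Thus $\varphi\le E$ or $\varphi\le|Y-a|$. In the first case, (\ref{phi}) gives $\delta\le\varphi\le E$. In the second case,
\[
|z|\varphi\le(E+|X|)\varphi\le E\varphi+|a|E,
\]
so again $\delta\le E$.

(c) Let $\Delta=\min_{\zeta^h=1}|z-\zeta a|$. We claim that $\Delta\le\frac\pi2\varphi$. After scaling and rotating, $a=1$ and $z=\exp(2b+\mathrm{i}\theta)$ with $b$ real and $|\theta|\le\pi/h$. By continuity we may take $b\ne0$. With $\kappa=\sin(h|\theta|/2)\ge h|\theta|/\pi$, we have
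\[
\Delta^2=(|z|-1)^2\Big(1+\frac{\sin^2(\theta/2)}{\sinh^2b}\Big),\qquad
\varphi^2=(|z|-1)^2\Big(1+\frac{\kappa^2}{\sinh^2(hb)}\Big).
\]
The expansion $1/\sinh^2\xi=\sum_{j\in\mathbb{Z}}(\xi-\mathrm{i}\pi j)^{-2}$ shows that $1/\xi^2\le1/\sinh^2\xi+1/3$ for real $\xi\ne0$. Therefore
\[
1+\frac{\sin^2(\theta/2)}{\sinh^2b}\le1+\frac{\pi^2}{4}\frac{\kappa^2}{(hb)^2}
\le1+\frac{\pi^2}{12}+\frac{\pi^2}{4}\frac{\kappa^2}{\sinh^2(hb)}.
\]
Since $1+\pi^2/12<\pi^2/4$, the claim follows. If $\varphi=0$, then $z\in Z$. Otherwise (\ref{phi}) gives $|a|\le|z|+\varphi$, and so
\[
\frac1\delta=\frac{|a|+\varphi}{|z|\varphi}\le\frac1\varphi+\frac2{|z|}\le\frac{2+\pi/2}{\min\{\Delta,|z|\}}.\qedhere
\]
\end{proof}

\begin{thm}\label{closed}
Let $\A\in\mathbb{R}^{[p,q;n,n]}$. Then
\[
\sigma(\A)\subseteq\Omega^S(\A)\subseteq\Gamma^S(\A):=\bigcup_{U\in\{S,\bar S\}}\ \bigcup_{i\in U,\,j\notin U}\big(\hat\Gamma^U_{i,j}\cup\tilde\Gamma^U_{i,j}\big),
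\]
where
\begin{align*}
\hat\Gamma^U_{i,j}&=\{z\in\mathbb{C}:\delta_j(z)\le r_j,\ \ (\delta_j(z)-r_j+r_j^U)\,\delta_i(z)\le r_j^Um_i\},\\
\tilde\Gamma^U_{i,j}&=\{z\in\mathbb{C}:\delta_j(z)\le c_j,\ \ (\delta_j(z)-c_j+c_j^U)\,\delta_i(z)\le c_j^Um_i\}.
\end{align*}
Moreover,
\begin{equation}\label{discs}
\Gamma^S(\A)\subseteq\bigcup_{j\in N}\{z\in\mathbb{C}:\operatorname{dist}(z,Z_j)\le(2+\pi/2)\,m_j\}.
\end{equation}
\end{thm}

\begin{proof}
Let $T_z(w)=w$, where the largest coordinate of $w$ is $1$. Choose $U\in\{S,\bar S\}$ so that this coordinate belongs to the class $N\setminus U$. Let $\tau\le1$ be the larger of the two coordinates of the class $U$.

Some $j\notin U$ has a point of $K_j(w)$ with $\max\{|s|,|t|\}=1$. By Lemma \ref{local}(b), $\delta_j(z)\le r_j(w)$ or $\delta_j(z)\le c_j(w)$. In the first case,
\[
\delta_j(z)\le r_j-r_j^U+r_j^U\tau^d\le r_j.
\]
Likewise, some $i\in U$ has a point of $K_i(w)$ with $\max\{|s|,|t|\}=\tau$, and so $\delta_i(z)\tau^d\le m_i$. Hence
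\[
(\delta_j(z)-r_j+r_j^U)\,\delta_i(z)\le r_j^U\tau^d\delta_i(z)\le r_j^Um_i,
\]
and $z\in\hat\Gamma^U_{i,j}$. The second case gives $z\in\tilde\Gamma^U_{i,j}$ in the same way. Finally, (\ref{discs}) follows from $\delta_j(z)\le m_j$ and Lemma \ref{local}(c).
\end{proof}

We now compare the new sets with Theorem \ref{sang} and with the disc $D(\A)$.

\begin{thm}\label{compare}
Let $\A\in\mathbb{R}^{[p,q;n,n]}$.
\begin{itemize}
\item[(a)] $\Gamma^S(\A)\subseteq\Psi^S(\A)$.
\item[(b)] $\Omega^{\NN}(\A)\subseteq D(\A)$, with equality if all $a_i$ vanish.
\item[(c)] Let $\A$ be weakly irreducible and let $a_i\ne0$. If $z\in\Omega^{\NN}(\A)$ and $|z|=\rho$, then $(z/a_i)^h$ is real and positive. So $\Omega^{\NN}(\A)$ contains at most $h$ boundary points of $D(\A)$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Let $z\in\hat\Gamma^U_{i,j}$. Put $b=\delta_j(z)-r_j+r_j^U$ and $b'=|z|-R_j+r_j^U$. Then $b'\le b\le r_j^U$ by Lemma \ref{local}(a). If $b'\le0$, then clearly $z\in\hat\Psi^U_{i,j}$. If $b'>0$, the same conclusion follows from
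\[
b'|z|\le b\,(\delta_i(z)+|a_i|)\le r_j^U(m_i+|a_i|)=r_j^U\max\{R_i,C_i\}.
\]
Replacing $r_j,r_j^U,R_j$ by $c_j,c_j^U,C_j$ gives $\tilde\Gamma^U_{i,j}\subseteq\tilde\Psi^U_{i,j}$.

(b) Let $w=(u,v)\ne0$ be a fixed point of $T_z$. A point of $K_i(w)$ with $|s|=u_i$ and one with $|t|=v_i$ give
\begin{equation}\label{sub}
|z|u_i^d\le|a_i|u_i^{p-1}v_i^q+r_i(w),\qquad |z|v_i^d\le|a_i|u_i^pv_i^{q-1}+c_i(w).
\end{equation}
That is, $|z|w_\nu^d\le F_\nu(w)$ for all $\nu$, and Theorem \ref{pf} gives $|z|\le\rho$. If all $a_i$ vanish and $|z|\le\rho$, the nonnegative eigenvector of Theorem \ref{pf} is a fixed point of $T_z$.

(c) Let $w^*>0$ be the eigenvector of Theorem \ref{pf}; note that $\rho>0$. Scale the fixed point $w$ so that $w\le w^*$, with equality in some coordinate. Whenever $w_\nu=w^*_\nu$, we have
\[
F_\nu(w^*)=\rho w_\nu^d\le F_\nu(w)\le F_\nu(w^*).
\]
So $w$ and $w^*$ agree in every variable that occurs in $F_\nu$. Strong connectivity gives $w=w^*$, and (\ref{sub}) holds with equality.

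Take $(s,t)\in K_i(w)$ with $|s|=u_i$. Apply the triangle inequality to $zs^d=a_is^{p-1}t^q+f_i(s,t)$. The first equality in (\ref{sub}) forces $|t|=v_i$ and $(z/a_i)(s/t)^q>0$. The second equality then forces $(z/a_i)(t/s)^p>0$. Raise these two numbers to the powers $p/\gcd(p,q)$ and $q/\gcd(p,q)$, respectively, and multiply. The result is $(z/a_i)^h>0$.
\end{proof}

\begin{remark}
Like $\Psi^S(\A)$, the set $\Gamma^S(\A)$ is a union of $4|S|(n-|S|)$ pieces. It needs only the diagonal and the sums already used in $\Psi^S(\A)$. The profiles for $\Omega^S(\A)$ are obtained in one pass over the entries, and the map $T_z$ then acts on $\mathbb{R}_+^4$ for every $n$.
\end{remark}

We turn to optimality. For $\varepsilon>0$, let $\A_\varepsilon$ be obtained from $\A$ by keeping the diagonal and replacing each off-diagonal entry $a$ by $|a|+\varepsilon$. Its profiles tend to those of $\A$ as $\varepsilon\to0$.

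\begin{thm}\label{opt}
Let $l\ge3$ and $\A\in\mathbb{R}^{[p,q;n,n]}$, and let $\PP$ be a partition of $N$ into $k$ classes. For $z\in\mathbb{C}\setminus\{0\}$, the following are equivalent.
\begin{itemize}
\item[(i)] $z\in\Omega^{\PP}(\A)$.
\item[(ii)] For every $\varepsilon>0$ there are an integer $n'$, a tensor $\B\in\mathbb{R}^{[p,q;n',n']}$ and a partition of its indices into $k$ classes, such that $\B$ has the same set of profiles as $\A_\varepsilon$ and $z\in\sigma(\B)$.
\end{itemize}
In (ii), the off-diagonal entries of $\B$ can be taken nonnegative.
\end{thm}

\begin{proof}
Assume (ii). The map $T_z$ depends only on the set of profiles. By Theorem \ref{main}, the map $T_z$ of $\A_\varepsilon$ therefore has a fixed point with largest coordinate $1$. Let $\varepsilon\to0$ along a sequence for which the fixed points converge, the $2k$ maximizing indices are constant, and the maximizing points converge. The limit is a nonzero fixed point for $\A$, which proves (i).

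Now assume (i). Fix $\varepsilon>0$ and a fixed point $w=(u,v)\ne0$ of $T_z$. If $v=0$, then $r_i(w)=0$, and each $(s,t)\in K_i(w)$ has $t=0$ and $zs^d=0$. This forces $u=0$. So $v\ne0$, and by symmetry $u\ne0$.

\medskip
\emph{Step 1: choices.}
For each $e\in\{1,\dots,k\}\times\{1,2\}$ with first component $\alpha$, choose $i_e\in S_\alpha$ and $(s_e,t_e)\in K_{i_e}(w)$ such that
\[
s_{(\alpha,1)}=u_\alpha,\qquad t_{(\alpha,2)}=v_\alpha .
\]
There are complex numbers $\theta_e,\theta'_e$ of modulus at most $1$ with
\[
f_{i_e}(s_e,t_e)=\theta_e\,r_{i_e}(w),\qquad g_{i_e}(s_e,t_e)=\theta'_e\,c_{i_e}(w).
\]

From now on, $\gamma$ runs over the types of the off-diagonal positions of $\A$. This omits only the types $(\alpha,\dots,\alpha)$ with $|S_\alpha|=1$, and the off-diagonal entries of $\B$ of those types will be zero. Let $\bar r_i^\gamma$ and $\bar c_i^\gamma$ denote the sums for $\A_\varepsilon$. Then
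\begin{equation}\label{room}
\bar r_i^\gamma\ge r_i^\gamma+\varepsilon\quad(i\in S_{\alpha_1}),\qquad \bar c_i^\gamma\ge c_i^\gamma+\varepsilon\quad(i\in S_{\beta_1}).
\end{equation}

Let $H$ be the largest of all the $r_i^\gamma$ and $c_i^\gamma$. Choose a large integer $M>l$ and a number $\tau\in(0,1)$ close to $1$, and then large integers $Q,L\ge1$, so that
\begin{equation}\label{par}
\frac{H/\tau+\eta}{\cos(\pi/M)}\le H+\varepsilon,\qquad\text{where }\ \eta=2kMH\Big(\frac1{\tau Q}+\tau^{L(d-1)}\Big).
\end{equation}
This is possible because $d\ge2$. The inequality remains true, with the same $\eta$, when $H$ is replaced by any number in $[0,H]$.

The \emph{active} indices of $\B$ are the quadruples
\[
\nu=(e,j,\omega,\kappa),\qquad 0\le j\le L,\quad \omega^M=1,\quad 1\le\kappa\le Q^j,
\]
with $j$ and $\kappa$ integers. We call $j$ the \emph{level} of $\nu$ and $i_e$ its \emph{label}, and we set
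\[
(x_\nu,y_\nu)=\tau^j\omega\,(s_e,t_e).
\]
Then $x\ne0$ and $y\ne0$. Add labelled \emph{null} indices, with $x_\nu=y_\nu=0$, so that every $i\in N$ labels the same total number of indices, at least two of them null. Each index receives the class and the diagonal entry of its label.

\medskip
\emph{Step 2: complex matrices.}
Put $j^+=\min\{j+1,L\}$. For each $\gamma$ define two matrices by
\begin{align*}
V^\gamma_{\nu\mu}&=\frac{\theta_e\,r^\gamma_{i_e}(\tau^j\omega)^d}{(\tau Q)^{j^+}}
&&\text{if }\nu=(e,j,\omega,\kappa),\ \ \mu=((\beta_1,2),j^+,1,\kappa'),\\
W^\gamma_{\nu\mu}&=\frac{\theta'_e\,c^\gamma_{i_e}(\tau^j\omega)^d}{(\tau Q)^{j^+}}
&&\text{if }\mu=(e,j,\omega,\kappa),\ \ \nu=((\alpha_1,1),j^+,1,\kappa'),
\end{align*}
all other entries being zero. Let $G^\gamma=V^\gamma+W^\gamma$. If $G^\gamma_{\nu\mu}\ne0$, then $\nu$ has class $\alpha_1$, $\mu$ has class $\beta_1$, and at least one of them has positive level.

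For $\nu=(e,j,\omega,\kappa)$, summation over the $Q^{j^+}$ values of $\kappa'$ gives
\[
(V^\gamma y)_\nu=(\tau^j\omega)^d\theta_e\,r^\gamma_{i_e}v_{\beta_1},\qquad
((W^\gamma)^{\mathrm T}x)_\nu=(\tau^j\omega)^d\theta'_e\,c^\gamma_{i_e}u_{\alpha_1}.
\]
On the other hand, $(V^\gamma)^{\mathrm T}x=0$ and $W^\gamma y=0$, because $\sum_{\omega^M=1}\omega^{d+1}=0$. This cancellation separates the two families of equations. Since $f_i$ and $g_i$ are homogeneous of degree $d$, every index $\nu$ with label $i$ satisfies
\begin{equation}\label{solve}
\begin{aligned}
\sum_\gamma P_\gamma(w)(G^\gamma y)_\nu&=f_i(x_\nu,y_\nu),\\
\sum_\gamma P_\gamma(w)((G^\gamma)^{\mathrm T}x)_\nu&=g_i(x_\nu,y_\nu).
\end{aligned}
\end{equation}
For null indices, both sides vanish.

Next we bound the absolute row sums. Since $jd-j^+\ge-1$, row $\nu$ of $V^\gamma$ has absolute sum at most $r_i^\gamma/\tau$. The nonzero entries in a row of $W^\gamma$ lie in columns of at most one level $j<L$, and possibly of level $L$. Level $j$ has $2kMQ^j$ indices, so these two groups contribute at most $2kMH/(\tau Q)$ and $2kMH\tau^{L(d-1)}$. The column sums are bounded in the same way. Thus, for $\nu$ with label $i$,
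\begin{equation}\label{sums}
\sum_\mu|G^\gamma_{\nu\mu}|\le r_i^\gamma/\tau+\eta,\qquad \sum_\mu|G^\gamma_{\mu\nu}|\le c_i^\gamma/\tau+\eta .
\end{equation}

\medskip
\emph{Step 3: nonnegative entries.}
The convex hull of the $M$th roots of unity contains the disc of radius $\cos(\pi/M)$ about $0$. Hence each nonzero entry of $G^\gamma$ can be written as
\[
G^\gamma_{\nu\mu}=\sum_{\omega^M=1}b_\omega\,\omega,\qquad b_\omega\ge0,\qquad \sum_\omega b_\omega\le\frac{|G^\gamma_{\nu\mu}|}{\cos(\pi/M)} .
\]
Call the slots $i_2,\dots,i_p,j_2,\dots,j_q$ of a position \emph{inner}. There are $l-2\ge1$ of them. Starting from zero off-diagonal entries, add $b_\omega$ to the entry of $\B$ at the following position. Take $i_1=\nu$ and $j_1=\mu$. Fill the inner slot $i_a$ with $((\alpha_a,1),0,1,1)$ and the inner slot $j_a$ with $((\beta_a,2),0,1,1)$. In the first inner slot only, change the third component from $1$ to $\omega$.

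This position has type $\gamma$. It is off-diagonal, since it contains indices of two different levels. The product of the coordinates of $x$ and $y$ in its inner slots is $\omega P_\gamma(w)$. So the entries made from $G^\gamma_{\nu\mu}$ contribute $P_\gamma(w)G^\gamma_{\nu\mu}y_\mu$ to $(\B x^{p-1}y^q)_\nu$, and $P_\gamma(w)G^\gamma_{\nu\mu}x_\nu$ to $(\B x^py^{q-1})_\mu$. Do this for all $\gamma,\nu,\mu$. By (\ref{solve}), the equations (\ref{sv}) then hold for $\B$ with $\lambda=z$.

\medskip
\emph{Step 4: exact profiles.}
Fix $\gamma$. For $\nu$ of class $\alpha_1$ with label $i$, let $\xi_\nu$ be $\bar r_i^\gamma$ minus the present value of $r_\nu^\gamma$ for $\B$. For $\mu$ of class $\beta_1$, define $\xi'_\mu$ in the same way from $\bar c^\gamma$ and $c^\gamma$. By (\ref{room}), (\ref{par}) and (\ref{sums}), all these numbers are nonnegative.

In any tensor, the sums $r^\gamma$ and the sums $c^\gamma$ have the same total. All labels occur equally often, so $\sum_\nu\xi_\nu=\sum_\mu\xi'_\mu$. Call this number $\Xi$. If $\Xi>0$, then for each pair $\nu,\mu$ add $\xi_\nu\xi'_\mu/\Xi$ at one position of type $\gamma$ with $i_1=\nu$, $j_1=\mu$ and null indices in the inner slots. Choose the first of these null indices different from $\nu$, so that the position is off-diagonal.

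The added entries do not affect (\ref{sv}), because their monomials contain a zero coordinate. After this has been done for all $\gamma$, each index of $\B$ has exactly the profile that its label has in $\A_\varepsilon$. This proves (ii).
\end{proof}

\begin{cor}\label{best}
Fix $p,q,k$ with $p+q\ge3$. Let $\Lambda$ assign a subset of $\mathbb{C}$ to every real $(p,q)$th order tensor whose indices are partitioned into $k$ classes. Suppose that
\begin{itemize}
\item[(a)] $\Lambda(\A)$ depends only on the set of profiles of $\A$;
\item[(b)] $\sigma(\A)\subseteq\Lambda(\A)$ in every dimension;
\item[(c)] $\bigcap_{\varepsilon>0}\Lambda(\A_\varepsilon)\subseteq\Lambda(\A)$.
\end{itemize}
Then $\Omega^{\PP}(\A)\setminus\{0\}\subseteq\Lambda(\A)$.
\end{cor}

\begin{proof}
Let $0\ne z\in\Omega^{\PP}(\A)$. With $\B$ as in Theorem \ref{opt}, we have $z\in\Lambda(\B)=\Lambda(\A_\varepsilon)$ for every $\varepsilon>0$. Now apply (c).
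\end{proof}

\begin{remark}
Condition (c) holds for finite unions and intersections of sets given by non-strict inequalities between continuous functions of the profiles. In particular, $\Psi^S$ and $\Gamma^S$ satisfy (a)--(c). So does $\Omega^{\PP}$, by the first paragraph of the proof of Theorem \ref{opt}. The corollary makes no claim about sets that also use the dimension or the signs of off-diagonal entries.
\end{remark}

\begin{remark}
No constant below $2$ can replace $2+\pi/2$ in (\ref{discs}) for all $p$ and $q$, even if only $\sigma(\A)$ is to be covered. Fix $t\in(0,1)$, and take $p=q\ge2$ so large that $z=(1+t)t^{p-1}<1/2$. Let $n=2$, $a_1=a_2=1$ and $a_{1\cdots1\,2\cdots2}=a_{2\cdots2\,1\cdots1}=t^{p-1}$, where each block has $p$ equal indices, and let the other entries be zero. For the partition with one class, $K_1(1,1)$ contains $(1,t)$ and $(t,1)$, so $z\in\Omega^{\PP}(\A)$. Also $\operatorname{dist}(z,Z_j)=(1+t)m_j$ for $j=1,2$. The claim follows from Theorem \ref{opt}, with $t$ close to $1$ and $\varepsilon$ small.
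\end{remark}

The new sets give bounds for the largest singular value that do not require nonnegativity.

\begin{thm}\label{bounds}
Let $\A\in\mathbb{R}^{[p,q;n,n]}$ and let $\PP$ be a partition of $N$.
\begin{itemize}
\item[(a)] For every positive $w=(u,v)$, all $z\in\Omega^{\PP}(\A)$ satisfy $|z|\le\Phi(w)$, where
\[
\Phi(w)=\max_{\alpha}\max_{i\in S_\alpha}\max\Big\{\frac{|a_i|u_\alpha^{p-1}v_\alpha^q+r_i(w)}{u_\alpha^d},\ \frac{|a_i|u_\alpha^pv_\alpha^{q-1}+c_i(w)}{v_\alpha^d}\Big\}.
\]
In particular, $\lambda_0\le\Phi(w)$.
\item[(b)] Let $\mathcal{C}$ be a connected component of $\Omega^{\PP}(\A)$ or of $\Gamma^S(\A)$ that meets some $Z_i$ and does not contain $0$. Then $\mathcal{C}$ contains a singular value of $\A$, and hence $\lambda_0\ge\inf_{z\in\mathcal{C}}|z|$.
\end{itemize}
\end{thm}

\begin{proof}
(a) This is the Collatz--Wielandt argument. Scale a nonzero fixed point $w'$ of $T_z$ so that $w'\le w$, with equality in some coordinate. If $u'_\alpha=u_\alpha$, take $i\in S_\alpha$ and a point of $K_i(w')$ with $|s|=u_\alpha$. Then $|z|u_\alpha^d\le|a_i|u_\alpha^{p-1}v_\alpha^q+r_i(w)$. The case $v'_\alpha=v_\alpha$ is symmetric.

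(b) We use Ger\v{s}gorin's continuity argument. For $\tau\in[0,1]$, let $\A(\tau)$ be $\A$ with its off-diagonal entries multiplied by $\tau$. The eigenvalues of its lifting are the roots of a monic polynomial of degree $2nd^{2n-1}$ whose coefficients are polynomials in the entries \cite{HHLQ}. By the first paragraph of the proof of Theorem \ref{main}, they lie in $\Omega^{\PP}(\A)$ for every $\PP$, and hence also in $\Gamma^S(\A)$.

Let $\zeta a_i\in\mathcal{C}$ with $\zeta^h=1$. Choose $\omega$ with $\omega^l=1$ and $\omega^q=\zeta$. The $i$th unit vector $x$ and $y=\omega x$ solve (\ref{sv}) for $\A(0)$ with $\lambda=\zeta a_i$. A continuous branch of roots starting at $\zeta a_i$ stays in $\mathcal{C}$. At $\tau=1$ it is a nonzero eigenvalue of the lifting of $\A$, that is, a singular value.
\end{proof}

We close this section with the test tensor of \cite{Sang2}.

\begin{example}
Let $\A\in\mathbb{R}^{[2,2;3,3]}$ have the nonzero entries
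\begin{gather*}
a_{1121}=2,\quad a_{1131}=5,\quad a_{1222}=5,\quad a_{2111}=4,\quad a_{2212}=6,\\
a_{2232}=1,\quad a_{3111}=8,\quad a_{3222}=9,\quad a_{3313}=8,\quad a_{3323}=10.
\end{gather*}
As in \cite{Sang2}, take the classes $S_1=\bar S=\{1,2\}$ and $S_2=S=\{3\}$.

(i) \emph{The largest singular value.} It is reported in \cite{Sang2} that $\lambda_0=18.0755$ and that $\Psi^S(\A)$ has radius $31.8692$. Here
\begin{align*}
r_1(w)&=7u_1v_1^2+5u_1v_1v_2,& c_1(w)&=10u_1^2v_1+8u_1u_2v_1+8u_2^2v_2,\\
r_2(w)&=10u_1v_1^2+u_1v_1v_2,& c_2(w)&=7u_1^2v_1+9u_1u_2v_1+10u_2^2v_2,\\
r_3(w)&=17u_1v_1^2+18u_2v_1v_2,& c_3(w)&=6u_1^2v_1.
\end{align*}
Take $u=(0.759,1.096)$ and $v=(1,0.573)$. To three decimals, the quotients in $\Phi(w)$ are $17.124$, $18.353$, $18.387$ for the $r_i$, and $17.922$, $18.402$, $18.373$ for the $c_i$. By Theorem \ref{bounds}(a),
\[
\Omega^S(\A)\subseteq\{z\in\mathbb{C}:|z|\le18.41\}.
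\]

(ii) \emph{The effect of the diagonal.} Keep the off-diagonal entries and set $a_1=a_2=a_3=t>0$. Then $h=2$ and $(m_1,m_2,m_3)=(26,26,35)$. By (\ref{discs}), $\Gamma^S(\A)$ lies in three discs of radius $125$ with centres $0$ and $\pm t$. By Theorem \ref{pf}, $\rho\ge t$. So the area of $\Gamma^S(\A)$ stays bounded as $t\to\infty$, while $D(\A)$ and $\Psi^S(\A)$ have area at least $\pi t^2$.
\end{example}

\section{Conclusion}

Treating together the two singular value equations that share a diagonal entry leads to the sets $\Omega^{\PP}(\A)$ and $\Gamma^S(\A)$. They satisfy $\Omega^S(\A)\subseteq\Gamma^S(\A)\subseteq\Psi^S(\A)$ for every real $n\times n$ rectangular tensor. The set $\Omega^{\NN}(\A)$ lies in the best origin-centred disc obtainable from the moduli of the entries. It equals that disc when the diagonal vanishes, and it is strictly smaller for weakly irreducible tensors with a nonzero diagonal entry. The gain in area can be arbitrarily large.

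For $p+q\ge3$, and apart from the origin, $\Omega^{\PP}(\A)$ is the smallest inclusion set satisfying the conditions of Corollary \ref{best}. A rule that satisfies the closedness condition can therefore exclude further nonzero points only by using more than the set of profiles.

\end{document}
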